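# On the Attainability of the Large Deviation Minimax Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Puhalskii and Spokoiny found an asymptotic lower bound for minimax large deviation risks and proved that it is attained under uniform regularity conditions on the likelihood ratios. We prove a finite-sample form of their theorem in which those conditions are absent. Suppose that the observations are i.i.d., the densities form a VC-subgraph class, and the loss has finite Helly number, as it does in testing and in estimating a finite-dimensional functional. Then, at every sample size, the minimax expected loss agrees with the bound up to a polynomial factor whose degree depends only on these two numbers. No compactness, convexity, continuity, common support or moment condition is imposed on the model.

The bound is still attained in the limit if the model can only be approximated by VC classes in total variation. For uniformly integrable families this condition is also necessary. For arbitrary sequences of experiments we give a necessary and sufficient condition for attainment, which contains the earlier tightness theorem. We apply the results to exponential families, non-regular samples, white noise, regression and the change-point model.

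## 1 Introduction

Chernoff (1952) determined the best exponential rate of the error probabilities in testing two simple hypotheses, and Bahadur (1960) proposed comparing estimators by such rates. Puhalskii and Spokoiny (1998), cited below as PS, built a decision theory for criteria of this type. For losses $W_\theta$ they study the minimax large deviation (LD) risk

$$R_n=\inf_\rho\sup_{\theta\in\Theta}\big(E_{n,\theta}W_\theta^n(\rho)\big)^{1/n}.\tag{1.1}$$

Their Theorem 3.1 gives $\liminf R_n\ge R^*$ when the experiments obey a large deviation principle (LDP). Their Theorem 3.2 gives $R_n\to R^*$ under two further conditions, $(\sup Y)$ and $(\sup U)$. In examples these conditions are obtained from bounded parameter sets, positive equicontinuous densities and moments of all orders. No rate of convergence is given.

Attainment is known in several other settings.

- **Finite problems.** On a finite alphabet the method of types loses only a polynomial factor (Hoeffding, 1965). For finite parameter sets, Mishra, Nussbaum and Wilde (2024) and Park and Lee (2026) express the exponent through multivariate Chernoff information.
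- **Smooth families.** Li, Liu and Ying (2018) treat tests between parametric families under regularity conditions on the likelihood ratios.
- **Convex models.** Exact exponents with nonasymptotic bounds go back to Le Cam (1986). Recent results are due to van Parys and Zwart (2026) and Vera-Sigüenza and Esposito (2026).

Some assumption is needed, since composite hypotheses can be harder to test than any pair of their members (Mosonyi, Szilágyi and Weiner, 2022). For non-regular models of finite VC dimension, the $\rho$-estimators of Baraud, Birgé and Sart (2017) have exponential deviation bounds, but these lose a constant factor in the exponent.

We show that finite VC dimension is enough for the exact exponent. Our main result, Theorem 3.1, states that for i.i.d. observations, densities of VC dimension $d$ and a loss of Helly number $k$,

$$\Big(\frac{9kn}{R^*}\Big)^{-40k^2}\le\Big(\frac{R_n}{R^*}\Big)^n\le\Big(\frac{9kn}{R^*}\Big)^{3k^2d}\qquad\text{for every }n\ge1,\tag{1.2}$$

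provided $R^*>0$. Thus $R_n=R^*+O(n^{-1}\log n)$. This order cannot be improved, and the degree on the right of (1.2) must grow linearly in $d$.

The use of bounded functions of likelihood ratios over a VC class comes from $\rho$-estimation. To keep the exact exponent, we match the truncation levels to the weights in the Hellinger transform, and we symmetrise products of these functions instead of sums. The symmetrisation uses a long auxiliary sample, as in Devroye (1982) and Catoni (2007).

Section 2 rewrites $R^*$ in a form that needs no LDP and introduces $k$ and $d$. Section 3 contains the finite-sample theorem, the criterion for arbitrary experiments, and examples on sharpness. Section 4 specialises the theorem to testing and estimation, and Section 5 treats the models of PS. Two proofs are deferred to the appendix.

To our knowledge, Theorems 3.1–3.3 are new. The finite-sample results require independent observations. We have not optimised the numerical constants or the dependence on $k$.

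## 2 The Lower Bound and the Dimension of an Experiment

### 2.1 The general case

Let $\mathcal E_n=(\Omega_n,\mathcal F_n;P_{n,\theta},\theta\in\Theta)$, $n\ge1$, be statistical experiments. A *decision problem* consists of a Hausdorff space $\mathcal D$ and losses $W_\theta:\mathcal D\to[0,1]$ that are level compact, that is, each set $\{W_\theta\le b\}$ is compact or equal to $\mathcal D$. Bounded losses reduce to this case by scaling. The infimum in (1.1) is over measurable nonrandomised decisions.

A *list* is a finite sequence $\tau=((\theta_1,v_1),\dots,(\theta_l,v_l))$ with $\theta_i\in\Theta$ and $v_i>0$. A *$k$-sublist* consists of $k$ entries of $\tau$, repetitions being allowed. Put

$$A_n(\tau)=\Big(\int\min_i v_i^n\,dP_{n,\theta_i}\Big)^{1/n},\qquad A(\tau)=\liminf_{n\to\infty}A_n(\tau).$$

The function $A$ is nondecreasing and positively homogeneous in $v$. It is at most $\min_iv_i$, and it does not decrease when entries are deleted.

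**Definition 2.1** *A list is a conflict if all $v_i\le1$ and, for every $r\in\mathcal D$, there is an $i$ with $W_{\theta_i}(r)\ge v_i$. The problem has Helly number at most $k$ if every conflict has a $k$-sublist that is a conflict. For $k=\infty$ this is no restriction.*

Conflicts are weighted versions of the incompatible sets of Park and Lee (2026). A problem with $k$ decisions has Helly number at most $k$. If $\mathcal D\subset\mathbb R^q$ and the sets $\{W_\theta<v\}$ are convex, the Helly number is at most $q+1$, by Helly's theorem.

The finite intersection property of compact sets gives the following fact.

$(F)$ *If $b_\theta\in(0,\infty]$ and no $r$ satisfies $W_\theta(r)\le b_\theta$ for all $\theta$, then finitely many of the pairs $(\theta,b_\theta)$ form a conflict.*

With suprema taken over conflicts and $\sup\emptyset=0$, define

$$R^*=\sup_\tau A(\tau),\qquad R^{(k)}=\sup_\tau\ \min\{A(\tau'):\tau'\text{ is a }k\text{-sublist of }\tau\},\qquad R^{(\infty)}=R^*.$$

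Then $R^{(k)}\ge R^*$. If the Helly number is at most $k$, then $R^{(k)}=R^*$, and conflicts of length $k$ suffice in the definition of $R^*$.

**Lemma 2.1** *We have $\liminf R_n\ge R^*$. If the experiments obey the LDP, then $R^*$ is the bound of PS, Theorem 3.1.*

**Proof** For a conflict of length $l$ and any decision $\rho$, we have $\sum_iE_{n,\theta_i}W_{\theta_i}^n(\rho)\ge A_n^n(\tau)$. Hence

$$R_n^n\ge A_n^n(\tau)/l,\tag{2.1}$$

which gives the first claim.

For finite $\Lambda\subset\Theta$, let $\mathbf V_\Lambda$ be the limit deviability of PS. The proof of their Theorem 3.1 identifies their bound with the supremum, over $\Lambda$ and $z\in\mathbb R_+^\Lambda$, of

$$b(z)=\inf_r\max_{\theta\in\Lambda}W_\theta(r)z_\theta\mathbf V_\Lambda(z).$$

Their Lemma 2.3 gives $A(\tau)=\sup_z\mathbf V_\Lambda(z)\min_iv_iz_{\theta_i}$ when all $\theta_i\in\Lambda$. For a conflict this is at most $\sup_zb(z)$. Conversely, let $b(z)>0$. The pairs $(\theta,b(z)/(z_\theta\mathbf V_\Lambda(z)))$ whose second entry is at most 1 form a conflict with $A\ge b(z)$. □

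### 2.2 Independent observations

Let $\mu$ be a $\sigma$-finite measure on a countably generated space. Suppose that $X_1,\dots,X_n$ are independent and that $X_t$ has density $p_\theta(t,\cdot)$, which may depend on $n$. In the i.i.d. case we write $p_\theta$ for the density and $P_\theta$ for the law.

Let $\Delta_l$ be the simplex of probability vectors of length $l$, and write $v^s=\prod_iv_i^{s_i}$. The Hellinger transform of a list is

$$H_t(s)=\int\prod_ip_{\theta_i}(t,x)^{s_i}\,\mu(dx),\qquad s\in\Delta_l,$$

where the integral is over the set on which all $l$ densities are positive. This function is continuous, log-convex and at most 1. It is either positive everywhere or identically zero.

**Lemma 2.2** *In the i.i.d. case $A(\tau)=\min_sv^sH(s)$. If $\tau$ has length $k\ge2$ and all $v_i\le1$, then*

$$k(9kn)^{-40k^2}A(\tau)^{n+4k}\le A_n^n(\tau)\le A(\tau)^n.\tag{2.2}$$

*Moreover, with $K$ denoting Kullback–Leibler information and $Q$ ranging over probability measures,*

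$$R^*=\sup_Q\inf_r\sup_\theta W_\theta(r)e^{-K(Q,P_\theta)}.\tag{2.3}$$

The proof is in Appendix A.1.

The *VC dimension* of a class of real functions will mean that of the subgraphs $\{(x,y):y<g(x)\}$. By Sauer's lemma, a class of sets of dimension $d$ has at most $(q+1)^d$ traces on $q$ points. See van der Vaart and Wellner (1996, Section 2.6) for this and other standard facts on VC classes.

**Definition 2.2** *Let $d_n(\varepsilon)$ be the least integer $d\ge1$ for which there is a countable class $\mathcal G$ of functions $g(t,x)$ with the following properties:*

1. *each $g(t,\cdot)$ is a probability density, and $\mathcal G$ has VC dimension at most $d$;*
2. *for each $\theta$ there is $g\in\mathcal G$ with $\max_t\frac12\int|p_\theta(t,\cdot)-g(t,\cdot)|\,d\mu\le\varepsilon$.*

*If there is no such class, $d_n(\varepsilon)=\infty$. In the i.i.d. case we use functions of $x$ alone and write $d(\varepsilon)$.*

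If $\{p_\theta\}$ has VC dimension at most $d\ge1$, then $d(\varepsilon)\le d$ for all $\varepsilon>0$, because $L^1(\mu)$ is separable. If the family is totally bounded in total variation, then $d(\varepsilon)<\infty$, because finite classes are VC.

## 3 Minimax Theorems

### 3.1 The finite-sample theorem

**Theorem 3.1** *Let the observations be i.i.d., let $\mathcal D$ be Polish, and let $2\le k<\infty$.*

1. *Suppose that $\{p_\theta\}$ has VC dimension at most $d$, where $d\ge1$. If $R^{(k)}>0$, then for all $n$*
$$R_n^n\le\big(9kn/R^{(k)}\big)^{3k^2d}\big(R^{(k)}\big)^n.$$
*If $R^{(k)}=0$, then $R_n=0$ for $n>3k^2d$.*

2. *If in addition the Helly number is at most $k$ and $R^*>0$, then (1.2) holds. Its left-hand inequality needs no assumption on the densities.*

3. *Suppose only that $d(\varepsilon)<\infty$ for all $\varepsilon>0$. Then $\limsup R_n\le R^{(k)}$. Moreover, $R_n\to R^*$ uniformly over problems with Helly number at most $k$.*

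The upper bounds follow from a result that allows the observations to have different laws. For fixed $k$ put

$$B_n(\delta)=\sup_\tau\min_{\tau'}\min_{s\in\Delta_k}v^s\prod_{t=1}^n\big(H_t(s)+\delta\big)^{1/n}.$$

Here $\tau$ ranges over conflicts, $\tau'$ ranges over the $k$-sublists of $\tau$, and $v$ and $H_t$ refer to $\tau'$.

**Theorem 3.2** *Let the observations be independent and let $\mathcal D$ be Polish. Take integers $2\le k<m$ and $N\ge3m$. Put $\delta=8/N$, and assume that $d=d_n(N^{-2m})$ is finite. Then*

$$R_n\le\Gamma^{1/n}(1+\delta)B_n(\delta)^{1-k/m},\qquad\text{where }\ \Gamma=(nN^{k+7})^{(k-1)d}.\tag{3.1}$$

We first prove a maximal inequality for products.

**Lemma 3.1** *Let $X_1,\dots,X_n$ be independent and let $L\ge1$ be an integer. Let $\mathcal F$ be a countable class of measurable functions $f(t,x)$ with values in $(0,B]$. If $\mathcal F$ has at most $\Pi$ distinct restrictions to any $nL$ points, then*

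$$E\sup_{f\in\mathcal F}\prod_{t=1}^n\frac{f(t,X_t)}{Ef(t,X_t)+B/L}\le\Pi.$$

**Proof** Let $X_{t,j}$, $1\le j\le L$, be independent variables with $X_{t,1}=X_t$ and $X_{t,j}$ distributed as $X_t$. Put $\bar f_t=L^{-1}\sum_jf(t,X_{t,j})$. By exchangeability in $j$ for each $t$,

$$E\sup_f\prod_t\frac{f(t,X_t)}{\bar f_t}=E\,L^{-n}\sum_{j_1,\dots,j_n}\sup_f\prod_t\frac{f(t,X_{t,j_t})}{\bar f_t}.$$

Bound the supremum on the right by the sum over the distinct restrictions. Each restriction contributes exactly 1, so the right side is at most $\Pi$.

On the left, condition on $X_1,\dots,X_n$. The $\bar f_t$ are conditionally independent, and Jensen's inequality gives $E(1/\bar f_t\mid X_t)\ge1/(Ef(t,X_t)+B/L)$. The claim follows. □

**Proof of Theorem 3.2** Put $\varepsilon=N^{-2m}$. Take $\mathcal G$ from Definition 2.2, and for each $\theta$ fix an approximating element $g(\theta)\in\mathcal G$.

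*Step 1: truncated likelihood ratios.* Let $S$ be the set of $s\in\Delta_k$ for which all $ms_i$ are positive integers. Then $|S|\le N^{k-1}$.

Let $\mathbb A=\{e^{j/N}:j\in\mathbb Z,\ |j|\le N^3\}$. For $u\in[0,\infty]$, let $\bar u$ be the least element of $\mathbb A\cup\{\infty\}$ that is at least $u$. Note that $e^{N^2}\ge N^{3m}$.

For $\mathbf g=(g_1,\dots,g_k)\in\mathcal G^k$ and $s\in S$, put $u_j=g_j/g_1$, with $u_j=\infty$ where $g_1=0$. Define

$$f_{\mathbf g,s}=\min\Big\{N^{1/s_1},\ \frac1N+\prod_{j=1}^k\bar u_j^{\,s_j}\Big\}.$$

Let $H_t^{\mathbf g}$ be the Hellinger transform of $g_1(t,\cdot),\dots,g_k(t,\cdot)$. We claim that, for each $t$,

$$\int f_{\mathbf g,s}\,p_\theta\,d\mu\le H_t^{\mathbf g}(s)+6/N\qquad\text{whenever }g(\theta)=g_1.\tag{3.2}$$

Since $f_{\mathbf g,s}\le N^m$, replacing $p_\theta$ by $g_1$ changes the integral by at most $\varepsilon N^m\le1/N$. The summand $1/N$ contributes at most $1/N$. Under $g_1$, each $u_j$ has mean at most 1 and $u_1=1$. We split what remains into three regions.

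- Some $u_j$ exceeds $e^{N^2}$. This region has probability at most $kN^{-3m}$, so it contributes at most $kN^{-2m}\le1/N$.
- No $u_j$ exceeds $e^{N^2}$, and some $u_j$ is below $e^{-N^2}$. The product is then at most $e^{-N^2/m}\max_l\bar u_l\le eN^{-3}\sum_lu_l$. It contributes at most $ek/N^3\le1/N$.
- All $u_j$ lie in $[e^{-N^2},e^{N^2}]$. The product is then at most $e^{1/N}\prod_ju_j^{s_j}$. It contributes at most $H_t^{\mathbf g}(s)+2/N$.

This proves (3.2).

Let $f_i$ be the function obtained from $f_{\mathbf g,s}$ by interchanging the indices 1 and $i$ in both $\mathbf g$ and $s$. Then

$$\prod_{i=1}^kf_i^{s_i}\ge1\quad\text{everywhere}.\tag{3.3}$$

Indeed, all $f_i\ge1/N$, so (3.3) holds at points where some $f_i$ equals $N^{1/s_i}$. At the other points all $g_i$ are positive and $f_i\ge g_i^{-1}\prod_jg_j^{s_j}$, which again gives (3.3).

*Step 2: a statistic for each element of $\mathcal G$.* Fix $g_1$ and $s$, and let $L=\lceil N^{1+1/s_1}\rceil$. The value of $f_{\mathbf g,s}$ at a given point is determined by the indicators $1(ag_1<g_j)$ for $a\in\mathbb A$ and $2\le j\le k$. By Sauer's lemma, as $g_2,\dots,g_k$ vary, the number of restrictions to $nL$ points is at most

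$$(nL|\mathbb A|+1)^{(k-1)d}\le\Pi(s_1):=\big(nN^{6+1/s_1}\big)^{(k-1)d}.$$

Define the positive statistic

$$U_{g_1}=\frac1{|S|}\sum_{s\in S}\frac1{\Pi(s_1)}\sup_{g_2,\dots,g_k}\prod_{t=1}^n\frac{f_{\mathbf g,s}(t,X_t)}{H_t^{\mathbf g}(s)+7/N}.$$

Lemma 3.1 with $B=N^{1/s_1}$ and (3.2) give

$$E_{n,\theta}U_{g(\theta)}\le1,\qquad\theta\in\Theta.\tag{3.4}$$

Now take any $\theta_1,\dots,\theta_k$, and put $g_i=g(\theta_i)$. Replace the $g_i$ by the $p_{\theta_i}$ one at a time, using $a^\gamma-b^\gamma\le((a-b)^+)^\gamma$ and Hölder's inequality. For $s\in S$ this gives

$$H_t^{\mathbf g}(s)\le H_t(s)+k\varepsilon^{1/m}\le H_t(s)+1/N.$$

Also $|S|\prod_i\Pi(s_i)^{s_i}\le\Gamma$. The truncation levels were chosen for this inequality: $\Pi(s_i)$ is large when $s_i$ is small, but it enters only to the power $s_i$. With (3.3) we obtain, for every sample,

$$\prod_{i=1}^kU_{g(\theta_i)}^{s_i}\ge\Gamma^{-1}\prod_{t=1}^n\big(H_t(s)+\delta\big)^{-1},\qquad s\in S.\tag{3.5}$$

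*Step 3: the decision.* Let $b$ exceed the right side of (3.1). We claim that for every sample there is $r\in\mathcal D$ with

$$W_\theta(r)\le b\,U_{g(\theta)}^{1/n}\qquad\text{for all }\theta.\tag{3.6}$$

Suppose not. By $(F)$ there is a conflict with weights $v_i=bU_{g(\theta_i)}^{1/n}$. For one of its $k$-sublists, the function

$$\psi(s)=v^s\prod_t\big(H_t(s)+\delta\big)^{1/n}$$

satisfies $\psi(s^*)\le B_n(\delta)$ at some $s^*\in\Delta_k$. Sums and products of log-convex functions are log-convex, so $\psi$ is log-convex. Also $\psi\le1+\delta$.

Choose $s\in S$ with $ms_i\ge\lfloor(m-k)s_i^*\rfloor+1$ for all $i$. This is possible because the numbers on the right sum to at most $m$. Then $s=(1-k/m)s^*+(k/m)s'$ for some $s'\in\Delta_k$, and therefore

$$\psi(s)\le(1+\delta)B_n(\delta)^{1-k/m}.$$

But (3.5) says that $\psi(s)\ge b\Gamma^{-1/n}$. This contradicts the choice of $b$, and the claim is proved.

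It remains to choose $r$ measurably. The set

$$\{(y,r)\in(0,\infty)^{\mathcal G}\times\mathcal D:\ W_\theta(r)\le y_{g(\theta)}\text{ for all }\theta\}$$

is closed, and each of its $y$-sections is compact or equal to $\mathcal D$. On the closed set of $y$ whose section is $\mathcal D$, use a fixed decision. Elsewhere use the Arsenin–Kunugui theorem: a Borel set with $\sigma$-compact sections in a Polish space has a Borel projection and a Borel selector (Kechris, 1995, Theorem 18.18).

By (3.4) and (3.6), the resulting decision $\rho$ satisfies $E_{n,\theta}W_\theta^n(\rho)\le b^n$ for all $\theta$. □

**Proof of Theorem 3.1** Write $R=R^{(k)}$. Lemma 2.2 and $v^s\le1$ give $B_n(\delta)\le R+\delta$.

For part 1, let $R>0$ and $\lambda=9kn/R$. The case $n=1$ follows from $R_1\le1$. For $n\ge2$ take $m=kn$ and $N=\lceil8kn/R\rceil\le\lambda$. Then $\delta\le R/(kn)$, and (3.1) yields

$$R_n^n\le\Gamma(1+\delta)^n(R+\delta)^{n-1}\le\lambda^{(k+8)(k-1)d}\,eR^{n-1}\le\lambda^{3k^2d}R^n.$$

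The last step uses $e/R\le\lambda$ and $(k+8)(k-1)+1\le3k^2$. If $R=0$ and $n>3k^2d$, keep $m=kn$ and let $N\to\infty$ in the first inequality.

For part 2 we have $R=R^*$, so the upper bound is part 1. Applying (2.1) and (2.2) to conflicts of length $k$ gives

$$R_n^n\ge(9kn)^{-40k^2}(R^*)^{n+4k},\tag{3.7}$$

which implies the lower bound in (1.2).

For part 3, let $n\to\infty$ in (3.1), then $N\to\infty$, and then $m\to\infty$. When $R=R^*$, both this upper bound and (3.7) depend on the problem only through $R^*\in[0,1]$, and the convergence is uniform in $R^*$. □

**Remark 3.1** For given $k$, $m$ and $N$, the statistics $U_g$ do not depend on the loss. The loss enters only through (3.6).

### 3.2 A criterion for arbitrary experiments

We now drop independence. For $2\le k\le\infty$, let $\mathcal K_k$ be the set of $u\in[0,1]^\Theta$ such that

$$A(\tau)\ge\min_iv_iu_{\theta_i}\qquad\text{for all lists of length at most }k.$$

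This set is compact in the product topology and is stable under decreasing coordinates. Membership can be checked on $k$ coordinates at a time.

If $u\in\mathcal K_k$ and $b>R^{(k)}$, then some $r\in\mathcal D$ satisfies

$$W_\theta(r)u_\theta\le b\qquad\text{for all }\theta.\tag{3.8}$$

Otherwise $(F)$ would give a conflict with weights $b/u_{\theta_i}$, and all its sublists of length at most $k$ would have $A\ge b$.

Call the problem *measurable* if, for each $b>R^{(k)}$, this $r$ can be chosen as a Borel function of $u\in\mathcal K_k$. This plays the part of the Borel selection assumed in PS. Consider the condition

$(T_k)$ *there are Borel maps $T_n:\Omega_n\to\mathcal K_k$ and numbers $\varepsilon_n\to0$ such that*
$$P_{n,\theta}(T_{n,\theta}\le t)\le(t+\varepsilon_n)^n\qquad\text{for all }\theta\in\Theta,\ t\in[0,1].$$

The next result is an LD counterpart of the randomisation criterion of Le Cam (1986).

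**Theorem 3.3** *For any sequence of experiments, $(T_k)$ holds if and only if $R_n\to R^*$ in every measurable problem with Helly number at most $k$. If $(T_k)$ holds with each $T_n$ taking finitely many values, measurability of the problem is not needed.*

**Proof** Assume $(T_k)$. The case $R^*=1$ follows from Lemma 2.1, so let $R^*<b<1$. Choose $\rho$ by (3.8) with $u=T_n$. Then

$$\begin{aligned}E_{n,\theta}W_\theta^n(\rho)&\le E_{n,\theta}\min(1,b/T_{n,\theta})^n\\&\le b^n+\int_b^1nb^nt^{-n-1}(t+\varepsilon_n)^n\,dt\le(b+\varepsilon_n)^n\big(1+n\log(1/b)\big).\end{aligned}$$

With Lemma 2.1 this gives $R_n\to R^*$.

For the converse, fix $a\in(0,1)$ and consider the problem

$$\mathcal D=\mathcal K_k,\qquad W_\theta(u)=a/\max(a,u_\theta).$$

Given a list $\tau$ with all $v_i\le1$, put $w_\theta=\min\{v_i:\theta_i=\theta\}$, where $\min\emptyset=\infty$.

Suppose that no sublist of length at most $k$ is a conflict. There are finitely many such sublists up to repetition. So for some $a'>a$, each of them admits $u\in\mathcal K_k$ with $u_{\theta_i}\ge a'/v_i$ on its entries. It follows that $(a'/w_\theta)_\theta\in\mathcal K_k$, and this decision shows that $\tau$ is not a conflict. The Helly number is therefore at most $k$.

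By monotonicity and homogeneity of $A$, the vector $(A(\tau)/w_\theta)_\theta$ lies in $\mathcal K_k$. If $A(\tau)>a$, this decision shows that $\tau$ is not a conflict. Since each single entry $(\theta,a)$ is a conflict, $R^*=a$. The identity map shows that the problem is measurable.

By hypothesis, for large $n$ there is a decision $T_n$ with LD risk at most $a+a^2$. Markov's inequality gives

$$P_{n,\theta}(T_{n,\theta}\le t)^{1/n}\le(1+a)\max(a,t)\le t+3a.$$

Letting $a$ decrease slowly with $n$ proves $(T_k)$. □

**Remark 3.2** Conditions $(\sup Y)$ and $(\sup U)$ imply $(T_\infty)$ with finitely-valued $T_n$; see Appendix A.2. Thus Theorem 3.3 contains the attainment statement of PS, Theorem 3.2, and removes its Borel selection hypothesis.

### 3.3 Sharpness

We first show that the hypothesis of Theorem 3.1(3) is necessary for uniformly integrable families. These include all families satisfying the moment condition $(\sup R.2)$ of PS. The argument is in the spirit of Le Cam and Schwartz (1960).

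**Proposition 3.1** *In the i.i.d. case, let $\mu$ be a probability measure and let $\{p_\theta\}$ be uniformly integrable. The following are equivalent:*

1. *$R_n\to R^*$ in every problem of testing between two disjoint subsets of $\Theta$;*
2. *$d(\varepsilon)<\infty$ for all $\varepsilon>0$;*
3. *the family is totally bounded in total variation.*

**Proof** We already know that 3 implies 2 and that 2 implies 1. If 3 fails, there are laws $P_{\theta_j}$ at mutual distances greater than some $\varepsilon>0$. By the Dunford–Pettis theorem we may assume that $p_{\theta_j}$ converges weakly in $L^1(\mu)$.

For fixed $n$, the product densities are uniformly integrable and their integrals over rectangles converge. Hence $P_{\theta_j}^n(E)$ converges for every measurable set $E$. In testing even $j$ against odd $j$, we therefore have $R_n^n\ge1/2$. On the other hand, every pair has $H(1/2,1/2)\le\sqrt{1-\varepsilon^2}$, so $R^*<1$. □

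**Example 3.1** *The degree in (1.2) must grow linearly in $d$.*

Let $P_\theta=\mathcal N(\theta,I_q)$, and test $\theta=0$ against $|\theta|=2$. Here $k=2$, $R^*=e^{-1/2}$ and $d\le q+1$ (see Section 5.1). Below, $c_q$ denotes positive constants depending only on $q$.

Put the uniform prior on the sphere. At sample mean $y$ with $0<|y|\le2$, integrate over the cap $\theta\cdot y\ge2|y|(1-1/n)$. This shows that the mixture likelihood ratio is at least $c_qn^{-(q-1)/2}e^{2n(|y|-1)}$.

Let $a=1+(q-1)\log n/(4n)$. For large $n$, the ratio is then at least $c_q$ on the shell $a\le|y|\le a+1/n$. The null probability of this shell is at least $c_qn^{q/2-1}e^{-na^2/2}$. Hence

$$(R_n/R^*)^n\ge c_qn^{(q-3)/4}.$$

**Example 3.2** *Some condition on the loss is needed.*

Let $\Theta$ consist of the nonempty open intervals $I\subset[0,1]$ of length at most $1/4$, and let $P_I$ be uniform on $[0,1]\setminus I$. This is a VC model. Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $\mathcal D$ be the weakly compact set of probability measures $\nu\le2\lambda$. Put $W_I(\nu)=1(\nu(I)>0)$.

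Apply (2.3), and let $F$ be the closed support of $Q$. If $\lambda(F)<1/2$, then $e^{-K(Q,P_I)}\le P_I(F)\le2/3$ for all $I$. If $\lambda(F)\ge1/2$, take $\nu$ uniform on $F$; then $\nu(I)>0$ implies $K(Q,P_I)=\infty$. Thus $R^*\le2/3$.

Now divide $[0,1]$ into $J\ge4$ equal intervals. Every $\nu\in\mathcal D$ charges at least half of them, and the corresponding laws $P_I^n$ are within $n/J$ of $\lambda^n$ in total variation. Hence $R_n^n\ge1/2-n/J$ for all $J$, and $R_n\to1$.

## 4 Hypotheses Testing and Estimation

Let the observations be i.i.d., with densities of VC dimension at most $d$. Denote by

$$C(\theta_1,\dots,\theta_k)=-\log\min_sH(s)$$

the Chernoff information of $P_{\theta_1},\dots,P_{\theta_k}$. For an indicator loss, $\alpha_n=R_n^n$ is the minimax error probability, and it suffices to consider conflicts with all weights equal to 1. Theorem 3.1 with $k=2$ and with $k=q+1$ gives the next two results.

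### 4.1 Hypotheses testing

**Theorem 4.1** *Let $\Theta_0$ and $\Theta_1$ be any disjoint subsets of $\Theta$, and suppose that $C=\inf\{C(\theta,\theta'):\theta\in\Theta_0,\theta'\in\Theta_1\}$ is finite. Then for all $n$*

$$-160\,(C+\log18n)\le\log\alpha_n+nC\le12d\,(C+\log18n).$$

By (3.6), the upper bound is achieved for $n\ge2$ by the test that rejects $\Theta_0$ when

$$\inf_{\theta\in\Theta_0}U_{g(\theta)}>\inf_{\theta\in\Theta_1}U_{g(\theta)}.$$

### 4.2 Estimation of functionals

**Theorem 4.2** *Let $\Psi:\Theta\to\mathbb R^q$ be any map, and let $W_\theta(r)=1(\|r-\Psi(\theta)\|>c)$ for any norm on $\mathcal D=\mathbb R^q$. Put $k=q+1$. Let $C$ be the infimum of $C(\theta_1,\dots,\theta_k)$ over the tuples whose images under $\Psi$ fit in no closed ball of radius $c$. If $C<\infty$, then for all $n$*

$$-40k^2(C+\log9kn)\le\log\alpha_n+nC\le3k^2d\,(C+\log9kn).$$

For $q=1$ the infimum is over pairs with $|\Psi(\theta)-\Psi(\theta')|>2c$. The estimator (3.6) is the centre of a ball of radius $c$ that contains $\Psi(\theta)$ whenever $U_{g(\theta)}<b^{-n}$. It is the analogue of the interval-median estimator of PS, with $1/U$ in place of the likelihood.

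**Remark 4.1** The constants are universal, so the model, the hypotheses and $c$ may depend on $n$. For fixed $q$, we get $\log\alpha_n\sim-nC_n$ whenever $d=o(n)$ and $d\log n=o(nC_n)$. This covers moderate deviations and growing dimension.

## 5 Statistical Applications

Throughout this section $\mathcal D$ is Polish. As in PS, $\Sigma(\beta,M)$ is the class of functions on $[0,1]$ with $|\theta(t)-\theta(t')|\le M|t-t'|^\beta$. On this class PS obtain lower bounds, while their upper bounds also require $\theta(0)$ to be bounded. They cite earlier work of Korostelev, and of Korostelev and Spokoiny, on estimating $\theta(t_0)$ under Gaussian and log-concave noise.

### 5.1 Exponential families

Let $p_\theta(x)=\exp(\theta\cdot T(x)-\chi(\theta))$, where $\Theta$ is any subset of the natural parameter set in $\mathbb R^q$. This includes Gaussian observations with unbounded $\Theta$.

**Proposition 5.1** *For every decision problem, $R_n\to R^*$. If $R^*>0$, then*

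$$(R_n/R^*)^n\le\big(9(q+1)n/R^*\big)^{3(q+1)^3}.$$

**Proof** For $y>0$, the subgraphs are given by $\theta\cdot T(x)-\chi(\theta)-\log y>0$. They are positivity sets of an affine space of functions of dimension at most $q+1$. Hence $d\le q+1$ (Wenocur and Dudley, 1981). Next,

$$\log(v^sH(s))=\chi\Big(\sum_is_i\theta_i\Big)+\sum_is_i\big(\log v_i-\chi(\theta_i)\big).$$

This is linear in $s$ once $\sum_is_i\theta_i$ is fixed. Its minimum is therefore attained at a vector with at most $q+1$ nonzero coordinates. Thus $R^{(q+1)}=R^*$, and Theorem 3.1(1) applies. □

### 5.2 Non-regular samples

Consider mixtures of at most $J$ normal laws, with unrestricted weights, means and positive variances. For $J\ge2$ their likelihood is unbounded. The subgraphs are definable in the real exponential field, which is o-minimal (Wilkie, 1996), so they form a VC class (Laskowski, 1992). Hence (1.2) holds. The same argument covers uniform and Pareto families with unknown support.

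Next, let $p$ be any density on $\mathbb R$, and consider its location–scale family. Approximate $p$ within $\varepsilon$ by a step density. Location and scale changes preserve total variation, and the approximating subgraphs are unions of a bounded number of rectangles. So $d(\varepsilon)<\infty$, and $R_n\to R^*$ in every problem with finite Helly number.

### 5.3 "Signal + white noise"

We observe $dX_n(t)=\theta(t)\,dt+n^{-1/2}dw(t)$ on $[0,1]$, where $w$ is a Wiener process.

**Proposition 5.2** *Suppose that, for each $\eta>0$, the set $\Theta$ lies within distance $\eta$ of a finite-dimensional subspace of $L^2[0,1]$. This holds for $\Theta=\Sigma(\beta,M)$. Then $R_n\to R^*$ in every decision problem.*

**Proof** The process $X_n$ is a sufficient statistic for $n$ independent copies of $X_1$. Signals from a finite-dimensional subspace form an exponential family, so $d(\varepsilon)<\infty$. We have

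$$\log(v^sH(s))=\sum_is_i\log v_i-\frac14\sum_{i,j}s_is_j\|\theta_i-\theta_j\|^2.$$

As in Maurey's sampling argument, replace $s$ by the empirical distribution of $k$ independent draws from $s$. The expected value of the right side is then at most $(1-1/k)\log(v^sH(s))$, because $\log v_i\le0$. Hence $R^{(k)}\le(R^*)^{1-1/k}$. Theorem 3.1(3) now proves the claim for decisions based on the copies, which are randomised decisions based on $X_n$.

To remove the randomisation, take a unit vector $e$ orthogonal to a subspace that approximates $\Theta$ within $\eta$. The coordinate $\int e\,dX_n$ is independent of the rest of $X_n$, and its law is within $\eta\sqrt n$ of $\mathcal N(0,1/n)$ in total variation. A variable with the latter law can be split measurably into another such variable and an independent uniform one. Use the first in place of the coordinate and the second to randomise. Each expectation of $W_\theta^n$ changes by at most $2\eta\sqrt n$, and $\eta$ is arbitrary. □

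### 5.4 Regression

Let $X_t=\theta(z_t)+\xi_t$, where $\Theta\subset\Sigma(\beta,M)$ and the errors are i.i.d. with density $p$. Put

$$h_\gamma(a)=\int p^\gamma(x-a)\,p^{1-\gamma}(x)\,dx.$$

**Proposition 5.3** *If the $z_t$ are observed, i.i.d. on $[0,1]$ and independent of the errors, then $R_n\to R^*$ in every problem with finite Helly number. This holds for any design law and any $p$.*

*If $z_t=t/n$ and $p>0$, then in estimating any real functional $\Psi$ to accuracy $c$,*

$$\lim_{n\to\infty}\frac1n\log\alpha_n=\sup_{|\Psi(\theta)-\Psi(\theta')|>2c}\ \min_{\gamma\in[0,1]}\int_0^1\log h_\gamma\big(\theta(z)-\theta'(z)\big)\,dz.$$

**Proof** Approximate $p$ by a step density $\tilde p$. Approximate each $\theta$ uniformly by a rational-valued step function $\tilde\theta$ on one fixed partition. The subgraphs of $\tilde p(x-\tilde\theta(z))$ are unions of a bounded number of boxes. Hence $\sup_nd_n(\varepsilon)<\infty$ for both designs, and the first claim follows from Theorem 3.1(3).

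For the second claim, note that $h_\gamma(a)$ is positive and jointly continuous, and that $h_{1/2}(a)\to0$ as $|a|\to\infty$. Write $\zeta=\theta-\theta'$. The differences with $|\zeta(0)|\le L$ are uniformly bounded and equicontinuous. Uniformly over these differences and over $\gamma$,

$$\frac1n\sum_t\log\big(h_\gamma(\zeta(t/n))+\delta\big)\to\int_0^1\log h_\gamma(\zeta(z))\,dz\qquad(n\to\infty,\ \delta\to0).$$

The other differences contribute at most $\delta+\sup_{|a|\ge L-2M}h_{1/2}(a)$ to $B_n(\delta)$. Apply Theorem 3.2 with $k=2$, and let $n$, $N$, $m$ and $L$ tend to infinity in turn. This gives the upper bound.

For the lower bound, fix a pair $\theta,\theta'$. The integral above is convex in $\gamma$, vanishes at 0 and 1, and is differentiable in between. It thus has a minimum at an interior stationary point $\gamma$. Consider the product law with densities proportional to $p_\theta^\gamma p_{\theta'}^{1-\gamma}$. Under this law, the exponential Chebyshev inequality shows that $n^{-1}\log(dP_{n,\theta}/dP_{n,\theta'})\to0$ in probability. Changing measure in (2.1) gives the lower bound. □

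### 5.5 The change-point model

The first $[n\theta]$ observations have law $P_0$ and the others have law $P_1$, where $\theta\in[0,1]$. We assume only that $P_0$ and $P_1$ are not mutually singular. Let $C$ be their Chernoff information.

**Proposition 5.4** *In estimating $\theta$ to accuracy $c\in(0,1/2)$,*

$$\log\alpha_n=-2cnC+O(\log n).$$

**Proof** As $\theta$ increases, the membership of a given point in the subgraph changes at most once. So $d_n(\varepsilon)=1$. Parameters more than $2c$ apart give different laws to at least $2cn-1$ observations. For $k=2$ this yields

$$B_n(\delta)^n\le(1+\delta e^C)^ne^{-(2cn-1)C}.$$

Theorem 3.2 with $m=2n$ and $N=6n$ gives the upper bound.

For the lower bound, take $\theta=0$ and $\theta'$ slightly above $2c$. The two experiments differ in at most $2cn+1$ observations. Apply (2.1), and apply (2.2) to these observations. □

## A Appendix

### A.1 Proof of Lemma 2.2

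By homogeneity and repetition of entries, assume that $k\ge2$ and all $v_i\le1$. Write $p_i=p_{\theta_i}$ and $h=\min_sv^sH(s)$. Restrict $\mu$ to the set where all $p_i$ are positive. If that set is null, then $A_n(\tau)=h=0$, so we assume that it is not. A minimum is at most any geometric mean, so $A_n(\tau)\le h$.

For $w\in(0,\infty)^k$ let $\Phi_m(w)=\min_sw^sH(s)^m$. For $x=(x_1,\dots,x_j)$, let $wp(x)$ be the vector with coordinates $w_i\prod_tp_i(x_t)$. We first show that

$$\int\Phi_m(wp(x))\,\mu^j(dx)\ge\tfrac12e^{-4k}\,\Phi_{m+j}(w)\qquad\text{if }m\ge4kj.\tag{A.1}$$

Let $\hat s$ attain $\Phi_{m+j}(w)$, and let $Q$ have density $q=p^{\hat s}/H(\hat s)$. Put $\ell_s=\log(p^s/p^{\hat s})$, so that $E_Qe^{\ell_s}=H(s)/H(\hat s)$.

Use the minimality of $\hat s$ along the segment towards $s$, the inequality $\log y\le y-1$, and the monotone convergence $(e^{\eta\ell_s}-1)/\eta\downarrow\ell_s$ as $\eta\downarrow0$. They give

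$$(s-\hat s)\cdot\log w+(m+j)E_Q\ell_s\ge0.\tag{A.2}$$

In particular, $\ell_s$ is $Q$-integrable. Define

$$\kappa(s)=\log E_Qe^{\ell_s-E_Q\ell_s},\qquad\varphi(s)=\sum_{t=1}^j\big(\ell_s(x_t)-E_Q\ell_s\big).$$

The function $\kappa$ is continuous, convex and nonnegative, with $\kappa(\hat s)=0$. The function $\varphi$ is linear in $s-\hat s$. By (A.2),

$$\Phi_m(wp(x))\ge\Phi_{m+j}(w)\prod_tq(x_t)\,\exp\min_s\big(\varphi(s)+m\kappa(s)\big).\tag{A.3}$$

Let $G=\{s\in\Delta_k:m\kappa(s)\le4k\}$. For $s\in G$ we have, under $Q^j$, that $E\varphi(s)=0$ and $Ee^{\varphi(s)}=e^{j\kappa(s)}\le e$. Since $y^+\le e^{y-1}$, it follows that $E|\varphi(s)|\le2$.

Choose vectors in the compact set $G-\hat s$ that form a basis of its span with maximal volume, as in Auerbach's lemma. There are at most $k-1$ of them. By Cramer's rule, every element of $G-\hat s$ has coordinates in $[-1,1]$ in this basis. Hence $E\sup_G|\varphi|\le2k$, and $\sup_G|\varphi|\le4k$ with probability at least $1/2$.

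On this event, $\varphi+m\kappa\ge-4k$ on $G$. If $s\notin G$, write $s=\hat s+\lambda(s'-\hat s)$ with $\lambda>1$ and $m\kappa(s')=4k$. Then $m\kappa(s)\ge4k\lambda$ and $\varphi(s)\ge-4k\lambda$, so their sum is nonnegative. Integrating (A.3) proves (A.1).

Now set $m_0=4k$ and $m_{i+1}=\min(m_i+\lfloor m_i/(4k)\rfloor,\ n+4k)$. Except at the last step, $m_{i+1}\ge(1+1/(8k))m_i$. The value $n+4k$ is therefore reached after $J\le1+9k\log(n+1)$ steps.

Start from $w=(v_i^n)$ and apply (A.1) at each step, from the last to the first. Since $\Phi_{4k}(w')\le\min_iw_i'$ for every $w'$, we get

$$A_n^n(\tau)\ge(2e^{4k})^{-J}\Phi_{n+4k}(w)\ge(2e^{4k})^{-J}h^{n+4k}.$$

For $k\ge2$ we have $\log k+J(4k+\log2)\le40k^2\log(9kn)$. This proves $A(\tau)=h$ and (2.2).

It remains to prove (2.3). Take a conflict with $h>0$, and let $Q$ correspond to a minimiser of $v^sH(s)$. The derivation of (A.2) applies with $w=v$ and with 1 in place of $m+j$. At the vertices of the simplex it gives $v_ie^{-K(Q,P_{\theta_i})}\ge h$. So the right side of (2.3) is at least $R^*$.

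Conversely, suppose that $\inf_r\sup_\theta W_\theta(r)e^{-K(Q,P_\theta)}>b>0$. By $(F)$ there is a conflict with $v_i=be^{K(Q,P_{\theta_i})}$. Jensen's inequality gives $H(s)\ge\exp(-\sum_is_iK(Q,P_{\theta_i}))$. Hence $A(\tau)\ge b$. □

### A.2 Proof of Remark 3.2

We recall conditions $(\sup Y)$ and $(\sup U)$. The experiments are dominated by probabilities $P_n$, and $Z_{n,\theta}=(dP_{n,\theta}/dP_n)^{1/n}$. There are statistics $Y_n$ with values in a metric space that obey the LDP under $P_n$ with rate function $-\log V$. The sets $\{V\ge a\}$, $a>0$, are compact. There are also nonnegative Borel functions $\mathfrak z_{\theta,\delta}$ and nonnegative functions $\mathfrak z_\theta$ such that:

- the map $y\mapsto(\mathfrak z_{\theta,\delta}(y))_\theta$ is continuous in the uniform metric wherever $V(y)>0$;
- $\mathfrak z_{\theta,\delta}\to\mathfrak z_\theta$ as $\delta\to0$, uniformly in $\theta$ and on each set $\{V\ge a\}$;
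- $\lim_{\delta\to0}\limsup_n\sup_\theta P_n(|Z_{n,\theta}-\mathfrak z_{\theta,\delta}(Y_n)|>\varepsilon)^{1/n}=0$ for each $\varepsilon>0$;
- $\lim_{L\to\infty}\limsup_n\sup_\theta P_{n,\theta}(Z_{n,\theta}>L)^{1/n}=0$.

Put $u_\theta(y)=\mathfrak z_\theta(y)V(y)$. By PS, Lemma 2.1, the process $(Z_{n,\theta})_\theta$ obeys the LDP with the rate function induced by the map $y\mapsto(\mathfrak z_\theta(y))_\theta$. The LD lower bound for the continuous function $\min_iv_iz_{\theta_i}$ gives $A(\tau)\ge\min_iv_iu_{\theta_i}(y)$. Thus $u(y)\in\mathcal K_\infty$.

Fix $\varepsilon\in(0,1)$. Choose $L\ge1$ so that the upper limit in the fourth condition is below $\varepsilon$. Then choose $\delta$ so that the upper limit in the third condition is below $\varepsilon/L$, and so that $|\mathfrak z_{\theta,\delta}-\mathfrak z_\theta|\le\varepsilon$ on $\{V\ge\varepsilon/L\}$ for all $\theta$.

Cover this compact set by open balls $G_1,\dots,G_J$ with centres $y_j$ in the set. Take the balls so small that $\sup_\theta|\mathfrak z_{\theta,\delta}-\mathfrak z_{\theta,\delta}(y_j)|\le\varepsilon$ on $G_j$, and $V\le V(y_j)+\varepsilon/(2L)$ on its closure. For large $n$, uniformly in $\theta$, the LD upper bound gives

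$$P_{n,\theta}(Y_n\in G_j)^{1/n}\le2\varepsilon+\min\big(L,\mathfrak z_\theta(y_j)+3\varepsilon\big)\big(V(y_j)+\varepsilon/L\big)\le u_\theta(y_j)+6\varepsilon.$$

In the same way, $P_{n,\theta}(Y_n\notin\bigcup_jG_j)^{1/n}\le3\varepsilon$.

Let $T_n=u(y_j)$ for the first $j$ with $Y_n\in G_j$, and let $T_n=0$ if there is no such $j$. For large $n$ and all $t\in[0,1]$,

$$P_{n,\theta}(T_{n,\theta}\le t)\le(J+1)(t+6\varepsilon)^n\le(t+7\varepsilon)^n.$$

Letting $\varepsilon$ decrease slowly with $n$ completes the proof. □
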